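\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lev}[1]{\operatorname{lev}_{\leq #1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rec}{rec}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
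\allowdisplaybreaks

\title{\textsf{On the boundedness of minibatch stochastic gradient descent with momentum: the largest function class and sharp stepsize thresholds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several convergence results for stochastic Polyak stepsizes assume bounded iterates. Bauschke and Tung verified this assumption, without momentum, for batch functions that are essentially coercive. We verify it for every heavy ball parameter $\beta\in[0,1)$ and every sampling, provided that each batch function attains its minimum on every affine subspace, locally uniformly under translation. This is the largest such class of smooth convex functions that contains the least squares terms, and our stepsize constant $2(1-\beta)^2/(1+\beta)$ cannot be increased. If only the objective belongs to the class, stepsizes of order $1/\ln k$ still give almost sure boundedness. This order is exact whenever some batch function has no minimizer.
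\end{abstract}

\section{Introduction}

Throughout, $X$ is a Euclidean space and $f_1,\dots,f_N\colon X\to\R$ are convex and bounded below. We are concerned with the problem
\[
\min_{x\in X} f(x):=\frac1N\sum_{i=1}^N f_i(x).
\]
A \emph{batch} is a subset $B$ of $\{1,\dots,N\}$ of fixed size $b\geq1$. Its \emph{batch function} is $f_B:=\frac1b\sum_{i\in B}f_i$. We write $\mu_B:=\inf f_B(X)$ and fix real numbers $\underline{\mu}_B\leq\mu_B$. We speak of the \emph{smooth case} if every $f_i$ has an $L$-Lipschitz gradient, where $L>0$.

Given $x_{-1},x_0\in X$ and $\beta\in[0,1)$, the \emph{Stochastic Heavy Ball} method is
\begin{equation}\label{SHB}\tag{SHB}
x_{k+1}:=x_k-\gamma_kg_k+\beta(x_k-x_{k-1}),\qquad g_k\in\partial f_{B_k}(x_k).
\end{equation}
For $\beta=0$, this is minibatch Stochastic Gradient Descent. An arbitrary sequence of batches $(B_k)_{k\in\N}$ is called a \emph{sampling}. The stepsize $\gamma_k\geq0$ and the subgradient $g_k$ are determined by $B_0,\dots,B_k$.

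Orvieto, Lacoste-Julien, and Loizou \cite{OLL} proposed the stepsize
\begin{equation}\label{DecSPS}\tag{DecSPS}
\gamma_k:=\lambda_k\min\Big\{\frac{f_{B_k}(x_k)-\underline{\mu}_{B_k}}{\norm{g_k}^2},\frac{\gamma_{k-1}}{\lambda_{k-1}}\Big\},
\end{equation}
where $(\lambda_k)_{k\in\N}$ is positive and nonincreasing, $\lambda_{-1}:=\lambda_0$, and $\gamma_{-1}>0$. We read the first quotient as $+\infty$ if $g_k=0$. Their convergence rate \cite[Theorem~3]{OLL} presupposes bounded iterates, which they established for strongly convex $f_i$. The same hypothesis underlies the rates of Jiang and Stich \cite{JS} for AdaSPS, and those of Oikonomou and Loizou \cite[Theorems~3.6 and~3.7]{OL} for the momentum versions MomDecSPS and MomAdaSPS.

To study this hypothesis, Bauschke and Tung \cite{BT} distinguished three cases:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} some batch function has no minimizer;
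\item\label{C2} every $f_B$ has a minimizer, and all sets $\lev{\xi}f_B\setminus\argmin f_B$ are bounded;
\item\label{C3} neither of the above holds.
\end{enumerate}
In case \ref{C1} they exhibited a sampling with unbounded iterates. Their main result is the following.

\begin{fact}[{\cite[Theorem~3.8]{BT}}]\label{f:BT}
In the smooth case, suppose that \ref{C2} holds, that $\beta=0$, and that $g_k\neq0$ for all $k$. If there are $m<2$ and $\gamma>0$ such that
\begin{equation}\label{e:BT}
(\forall k\in\N)\quad \gamma_k\norm{g_k}^2\leq m\big(f_{B_k}(x_k)-\underline{\mu}_{B_k}\big)\quad\text{and}\quad\gamma_k\leq\gamma,
\end{equation}
with $\gamma_k>0$, then $(x_k)_{k\in\N}$ is bounded.
\end{fact}

\begin{remark}
Condition \ref{C2} is restrictive. If $\dim X\geq2$, it already fails for a \emph{least squares term}, by which we mean a function $\frac12(\innp{a,\cdot}-c)^2$ with $\norm a=1$ and $c\in\R$.
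\end{remark}

Case \ref{C3} was left open in \cite{BT}, apart from examples with $f_i=\frac12d_{C_i}^2$. The positive one rests on an extension of a theorem of Meshulam \cite{Mesh}.

\begin{fact}[{\cite[Theorem~2.5]{BT2}}]\label{f:Mesh}
Let $C_1,\dots,C_N$ be nonempty polyhedra and let $0\leq\gamma_k\leq m<2$. Then every sequence with $x_{k+1}=x_k+\gamma_k(P_{C_{i_k}}x_k-x_k)$ is bounded.
\end{fact}

Related results, also based on finitely many linear constraints, are the perceptron cycling theorem \cite{BL,AH} and the Hilbert space version \cite{BT3} of Meshulam's theorem. For \eqref{SHB} with Polyak stepsizes on convex problems, Zhang, Shi, and Gu \cite{ZSG} recently obtained bounds in expectation, as well as almost sure results under interpolation or with summable momentum parameters.

Our results involve a class $\M$ of convex functions (Definition~\ref{d:M}) and the constant
\[
m_\beta:=\frac{2(1-\beta)^2}{1+\beta}.
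\]
The class contains the functions allowed in \ref{C2}. It also contains every real-analytic convex function with a minimizer, every convex loss of a linear model with a minimizer, and the squared distance to any nonempty set defined by finitely many convex quadratic inequalities. We prove the following.
\begin{itemize}
\item If all batch functions lie in $\M$, then \eqref{SHB} is bounded uniformly over all samplings, under a weakening of \eqref{e:BT} with $m<m_\beta$ (Theorem~\ref{t:main}). Smoothness is not needed. Since $m_0=2$, this contains Facts~\ref{f:BT} and~\ref{f:Mesh}.
\item Neither hypothesis can be relaxed. Every smooth convex function outside $\M$ produces unbounded iterates when combined with suitable least squares terms (Theorem~\ref{t:neg}), and the conclusion fails for every $m>m_\beta$ (Proposition~\ref{p:sharp}).
\item In the smooth case, if merely $f\in\M$, then \eqref{DecSPS} with $\lambda_k=O(1/\ln k)$ gives almost surely bounded iterates. In case \ref{C1}, every other choice of $\lambda_k\downarrow0$ gives almost surely unbounded iterates (Theorem~\ref{t:as}).
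\end{itemize}
For analytic losses and for linear models, this settles all three cases (Corollary~\ref{c:class}).

Section~\ref{s:prelim} develops the class $\M$. Sections~\ref{s:neg}, \ref{s:main}, and~\ref{s:as} treat unboundedness, boundedness for every sampling, and almost sure boundedness, respectively.

For notation we follow \cite{BC}. In addition, $\ball_r$ is the closed ball of radius $r$ about $0$, $\tau_+:=\max\{\tau,0\}$, and subspaces are linear unless called affine.

\section{Preliminary results}\label{s:prelim}

\begin{definition}\label{d:M}
A real-valued convex function $h$ on a Euclidean space belongs to $\M$ if, for every subspace $E$ and every $r>0$, there is $\rho>0$ such that
\[
(\forall u\in\ball_r)\quad \ball_\rho\cap\argmin_{u+E}h\neq\varnothing.
\]
\end{definition}

In particular, every $h\in\M$ has a minimizer. The definition is a locally uniform analogue, for functions, of the absence of asymptotes for convex sets; see Klee \cite{Klee} and \cite{MNS}.

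For a convex function $h\colon X\to\R$, let $\rec h$ be the set of $v\in X$ such that $\tau\mapsto h(x+\tau v)$ is nonincreasing for every $x$.

\begin{fact}[{\cite[Theorems~8.2, 8.6, and~8.7]{Rock}}]\label{f:rec}
The set $\rec h$ is a closed convex cone. If $\sup_jh(y_j)<\infty$, $\norm{y_j}\to\infty$, and $y_j/\norm{y_j}\to d$, then $d\in\rec h$.
\end{fact}

Consequently, if $h$ is a positive combination of convex functions $h_j$ that are bounded below, then $\rec h\subseteq\rec h_j$ for each $j$. If $h$ is convex and bounded below and $E$ is a subspace, we set
\[
h^E(x):=\inf h(x+E).
\]
This function is real-valued and convex, and $h^E=h^E\circ P_{E^\perp}\leq h$.

\begin{lemma}\label{l:stab}
Let $h\in\M$, let $E$ be a subspace, let $0\neq v\in E^\perp\cap\rec h^E$, and let $r>0$. Then, for all sufficiently large $T$,
\[
(\forall u\in\ball_r)\quad h^E(u+Tv)=h^{E+\R v}(u).
\]
\end{lemma}

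\begin{proof}
Take $\rho$ from Definition~\ref{d:M} for $E+\R v$ and $r$. Let $u+e+\tau v\in\ball_\rho$, with $e\in E$, minimize $h$ on $u+E+\R v$. Then $|\tau|\leq T_0:=(\rho+r)/\norm v$. For $T\geq T_0$,
\[
h^{E+\R v}(u)\leq h^E(u+Tv)\leq h^E(u+\tau v)\leq h(u+e+\tau v)=h^{E+\R v}(u).\qedhere
\]
\end{proof}

\begin{proposition}\label{p:calc}
The class $\M$ is closed under positive multiples, finite sums, and precomposition with affine maps between Euclidean spaces.
\end{proposition}

\begin{proof}
Positive multiples are clear. Below, $E$ and $r$ are given, and ``bounded'' means bounded uniformly in $u\in\ball_r$.

Let $h\in\M$ and let $x\mapsto Ax+a$ be affine. On $Au+a+A(E)$, the function $h$ has a minimizer $Au+a+w$ with $w$ bounded. A linear right inverse of $A\colon E\to A(E)$ yields a bounded $e\in E$ with $Ae=w$, and $u+e$ minimizes $h(A\cdot+a)$ on $u+E$.

Similarly, $h^F\in\M$ for every subspace $F$. Indeed, a bounded minimizer of $h$ on $u+E+F$ can be written as $u+e+e'$ with $e\in E$ bounded and $e'\in F$, and then $u+e$ minimizes $h^F$ on $u+E$.

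For sums $h=h_1+h_2$ we use induction on $\dim E$, simultaneously for all $h_1,h_2\in\M$. If $E\cap\rec h=\{0\}$, then by Fact~\ref{f:rec} the set
$\{x\mid \norm{P_{E^\perp}x}\leq r,\ h(x)\leq\max h(\ball_r)\}$
is compact, and it contains the required minimizers. Otherwise, take $0\neq v\in E\cap\rec h$ and put $\bar h:=h_1^{\R v}+h_2^{\R v}\leq h$. By the induction hypothesis, $\bar h$ has a bounded minimizer $y$ on $u+(E\cap v^\perp)$. Since $\bar h$ is constant along $v$, the point $y$ also minimizes $\bar h$ on $u+E$. Lemma~\ref{l:stab}, applied to $h_1$ and $h_2$ with the subspace $\{0\}$, gives $T$ independent of $u$ such that $h(y+Tv)=\bar h(y)$. Thus $y+Tv$ minimizes $h$ on $u+E$.
\end{proof}

\begin{proposition}\label{p:ex}
A convex function $h\colon X\to\R$ that has a minimizer belongs to $\M$ in each of the following situations:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\lev{\xi}h\setminus\argmin h$ is bounded for every $\xi\in\R$ (for instance, $h$ is coercive);
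\item $h$ is real-analytic;
\item $h=\sum_{j=1}^n\varphi_j(\innp{a_j,\cdot})$, where each $\varphi_j\colon\R\to\R$ is convex and bounded below;
\item $h=\frac12d_C^2$, where $C=\{x\mid q_1(x)\leq0,\dots,q_n(x)\leq0\}\neq\varnothing$ and the $q_j$ are convex polynomials of degree at most two.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $E$ and $r$, let $u\in\ball_r$, and put $\xi:=\max h(\ball_r)$. Let $x^*$ minimize $h$.

(i): Choose $\rho>r$ such that $\lev{\xi}h\setminus\argmin h$ lies in the interior of $\ball_\rho$. The closed convex set $(u+E)\cap\lev{\xi}h$ contains $u$. Either it lies in $\ball_\rho$ and is compact, or it contains a point of norm $\rho$, which is then a global minimizer.

(ii): If $v\in\rec h$, then $h$ is constant on $x^*+\R_+v$, hence on $x^*+\R v$. Therefore $F:=\rec h$ is a subspace and $h=h|_{F^\perp}\circ P_{F^\perp}$. By Fact~\ref{f:rec}, $h|_{F^\perp}$ is coercive. Apply (i) and Proposition~\ref{p:calc}.

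(iii): A convex function on $\R$ is in $\M$ as soon as it has a minimizer, and it is strictly monotone otherwise. Let $J$ be the set of $j$ for which $\varphi_j$ has no minimizer. For large $\xi'$, the polyhedron $\Pi:=\{x\mid(\forall j)\ \varphi_j(\innp{a_j,x})\leq\xi'\}$ contains $\lev{\xi}h$. It is the sum of a polytope and a cone $K$ \cite[Theorem~19.1]{Rock}. For $v\in K$, every term of $h$ is nonincreasing along $v$ by Fact~\ref{f:rec}, hence constant on $x^*+\R_+v$. Thus $\innp{a_j,v}=0$ for $j\in J$, and there is $\tau$ with $|\innp{a_j,\cdot}|\leq\tau$ on $\Pi$ for all $j\in J$. The function
\[
\tilde h:=h+\sum_{j\in J}\big(|\innp{a_j,\cdot}|-\tau\big)_+
\]
is in $\M$ by Proposition~\ref{p:calc}, because $\varphi_j+(|\cdot|-\tau)_+$ is coercive. Since $\tilde h\geq h$, with equality on $\lev{\xi}h\ni u$, every minimizer of $\tilde h$ on $u+E$ minimizes $h$ there.

(iv): Let $q=\frac12\norm{A\cdot}^2+\innp{a,\cdot}+c$ and $F:=E\cap\ker A$. If some $e\in F$ has $\innp{a,e}=-1$, then $u+q(u)_+e$ is a zero of $q_+$. Otherwise $q$ is constant along $F$, and its unique minimizer on $u+(E\cap F^\perp)$ depends affinely on $u$ and minimizes $q_+$ on $u+E$. Hence $q_+\in\M$, and so $\phi:=\sum_j(q_j)_+\in\M$, with $\argmin\phi=C$.

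With $Q:=P_{E^\perp}$, we have $\inf d_C(u+E)=\inf_{y\in C}\norm{Qu-Qy}$, and only points $y$ with $\norm{Qy}\leq2r+d_C(0)$ matter. Since $\phi\in\M$, each of these can be replaced by a point of $C\cap\ball_\rho$ with the same image under $Q$, where $\rho$ is independent of $u$ and $y$. So the infimum is attained at some $y\in C\cap\ball_\rho$, and $Qu+P_Ey$ minimizes $h$ on $u+E$.
\end{proof}

The following points will serve as centres of our Lyapunov functions.

\begin{definition}
Let $h$ be convex and bounded below, let $E$ be a subspace, and let $r>0$. A point $p\in E$ is \emph{$(E,r)$-flat for $h$} if $h(p+u)=h^E(u)$ for all $u\in\ball_r$.
\end{definition}

In words, every point of $p+\ball_r$ minimizes $h$ on its own translate of $E$. The origin is always $(\{0\},r)$-flat.

\begin{lemma}\label{l:flat}
Suppose that $f\in\M$. Then there is a subspace $E$ such that $f^E$ is coercive on $E^\perp$ and, for every $r>0$, some point is $(E,r)$-flat for all batch functions.
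\end{lemma}

\begin{proof}
Let $E$ have maximal dimension among the subspaces with the second property. Since $f$ is the average of the $f_B$, evaluation near common flat points shows that $f^E$ is the average of the $f_B^E$.

Suppose that $f^E$ is not coercive on $E^\perp$. Then there is a unit vector $v\in E^\perp\cap\rec f^E$, and $v\in\rec f_B^E$ for every $B$. Let $r>0$. By Lemma~\ref{l:stab}, there is $T>0$ such that $\tau\mapsto f^E(u+\tau v)$ is constant on $[T,\infty)$ for all $u\in\ball_r$. The nonincreasing functions $\tau\mapsto f_B^E(u+\tau v)$ must then be constant there too, so $f_B^E(u+Tv)=f_B^{E+\R v}(u)$. Hence, if $p$ is $(E,r+T)$-flat for all $f_B$, then $p+Tv$ is $(E+\R v,r)$-flat for all $f_B$. This contradicts maximality.
\end{proof}

Our last tool concerns cones that need not be polyhedral.

\begin{lemma}\label{l:net}
Let $K_1,\dots,K_n$ be closed cones in a Euclidean space $Y\neq\{0\}$. There is a nonempty finite set $\V\subseteq Y\setminus\{0\}$ such that
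\[
\max_{w\in\V}\innp{w-v,d}\geq1
\]
for every $i$, every unit vector $d\in K_i$, and every $v\in\V\setminus K_i$.
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\dots,n\}$, let $S_I$ be the compact set of unit vectors in $\bigcap_{i\in I}K_i$; here $S_\varnothing$ is the whole sphere. Put $\eta_n:=1$. For $j=n-1,\dots,0$, choose $\eta_j\in(0,\eta_{j+1})$ so small that, whenever $|I|=j$, $i\notin I$, $u\in S_I$, and $d\in S_{\{i\}}$,
\begin{equation}\label{e:net}
(1+\eta_j)\innp{u,d}\geq1\quad\Rightarrow\quad(\exists u'\in S_{I\cup\{i\}})\ \ (1+\eta_{j+1})\innp{u',d}\geq1+2\eta_j.
\end{equation}
This is possible. Otherwise, for some fixed $I$ and $i$, there would be counterexamples $(u_l,d_l)$ for values of $\eta_j$ tending to $0$. Along a subsequence, $u_l$ and $d_l$ would have a common limit $u'\in S_{I\cup\{i\}}$. Then $(1+\eta_{j+1})\innp{u',d_l}\to1+\eta_{j+1}>1$, a contradiction.

Let $\V_I$ be a finite $(\eta_0/2)$-dense subset of $(1+\eta_{|I|})S_I$, and let $\V:=\bigcup_I\V_I$. Suppose that $d\in S_{\{i\}}$ and that some $v\in\V\setminus K_i$ maximizes $\innp{\cdot,d}$ on $\V$. Then $v\in\V_I$ with $i\notin I$; put $j:=|I|$. Comparison with $\V_\varnothing$ gives $\innp{v,d}\geq1$. By \eqref{e:net}, some $w\in\V_{I\cup\{i\}}$ satisfies
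\[
\innp{w,d}\geq1+2\eta_j-\eta_0/2>1+\eta_j\geq\innp{v,d},
\]
which is absurd. Hence, for $v\in\V\setminus K_i$, the continuous function $d\mapsto\max_{w\in\V}\innp{w-v,d}$ is positive on the compact set $S_{\{i\}}$. It remains to multiply $\V$ by a large constant.
\end{proof}

\section{Main results}

In place of \ref{C1}--\ref{C3}, we examine the following situations:
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} some batch function is not in $\M$;
\item\label{D2} every batch function is in $\M$;
\item\label{D3} the objective $f$ is in $\M$.
\end{enumerate}

\begin{remark}\label{r:cases}
Clearly \ref{C1} implies \ref{D1}. By Propositions~\ref{p:calc} and~\ref{p:ex}, \ref{C2} implies \ref{D2}, and \ref{D2} implies \ref{D3}. Moreover, \ref{D2} holds for every batch size if each $f_i$ is in $\M$. Cases \ref{D1} and \ref{D3} overlap: an example is logistic regression with $b=1$ and nonzero data, when $f$ has a minimizer.
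\end{remark}

We use a standard change of variables (see \cite{GFJ,SGD}). With
\[
z_k:=x_k+\frac{\beta}{1-\beta}(x_k-x_{k-1})\quad\text{and}\quad s_k:=-\frac{\gamma_k}{1-\beta}g_k,
\]
the recursion \eqref{SHB} gives
\begin{equation}\label{e:IMA}
z_{k+1}=z_k+s_k,\quad x_{k+1}=\beta x_k+(1-\beta)z_{k+1},\quad z_{k+1}-x_{k+1}=\beta(z_k-x_k+s_k).
\end{equation}

In Sections~\ref{s:neg} and~\ref{s:as}, we assume that there are constants $\underline\alpha,\overline\alpha>0$ and a positive sequence $(\lambda_k)_{k\in\N}$, all independent of the sampling, such that
\begin{equation}\label{e:R}
\lambda_k\to0\quad\text{and}\quad(\forall k\in\N)\quad\underline\alpha\lambda_k\leq\gamma_k\leq\overline\alpha\lambda_k.
\end{equation}

\begin{remark}[{cf.\ \cite[Lemma~1]{OLL}}]\label{r:Dec}
In the smooth case, the descent lemma gives
\begin{equation}\label{e:self}
\norm{\nabla f_B(x)}^2\leq2L\big(f_B(x)-\mu_B\big).
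\end{equation}
Hence \eqref{DecSPS} with $\lambda_k\to0$ satisfies \eqref{e:R} with $\overline\alpha=\gamma_{-1}/\lambda_0$ and $\underline\alpha=\min\{\overline\alpha,1/(2L)\}$, whatever $\beta$ is.
\end{remark}

\subsection{Case \ref{D1}}\label{s:neg}

\begin{lemma}\label{l:escape}
In the smooth case, assume \eqref{e:R}. Let $\phi$ be a convex combination of batch functions that has no global minimizer in $\ball_\rho$, and suppose that $x_k\in\ball_\rho$ for all large $k$. Then the sums $\sum_{k\in J}\lambda_k$ are bounded uniformly over all intervals $J\subseteq\N$ such that
\begin{equation}\label{e:greedy}
(\forall k\in J)\quad\innp{\nabla\phi(x_k),g_k}\geq\norm{\nabla\phi(x_k)}^2.
\end{equation}
\end{lemma}

\begin{proof}
The sequence $(g_k)$ is bounded. Hence $\norm{s_k}=O(\lambda_k)$, and $z_k-x_k\to0$ by \eqref{e:IMA}. Put $\eta:=\min_{\ball_\rho}\norm{\nabla\phi}^2>0$. For all large $k$ that satisfy the inequality in \eqref{e:greedy},
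\[
\phi(z_{k+1})-\phi(z_k)\leq\innp{\nabla\phi(x_k),s_k}+L\big(\norm{z_k-x_k}+\norm{s_k}\big)\norm{s_k}\leq-\tfrac12\underline\alpha\eta\lambda_k.
\]
Since $(\phi(z_k))$ is bounded, the claim follows by summation.
\end{proof}

\begin{theorem}\label{t:neg}
Let $h\notin\M$ be convex and bounded below, with Lipschitz gradient. There is a family consisting of $h$ and at most $2(\dim X-1)$ least squares terms with the following property. For $b=1$, every $\beta\in[0,1)$, all starting points, and every stepsize rule satisfying \eqref{e:R} with $\sum_k\lambda_k=\infty$, some sampling makes $(x_k)_{k\in\N}$ unbounded.
\end{theorem}

\begin{proof}
Let Definition~\ref{d:M} fail for $E$ and $r$; necessarily $E\neq\{0\}$. Take an orthonormal basis $(a_j)$ of $E^\perp$, and adjoin to $h$ the functions $\frac12(\innp{a_j,\cdot}\pm r)^2$.

Given $\rho>0$, pick $u\in\ball_r$ such that $h|_{u+E}$ has no minimizer in $\ball_\rho$. Up to an additive constant, $q:=\frac12\sum_j\innp{a_j,\cdot-u}^2=\frac12d_{u+E}^2$ is a nonnegative combination of the adjoined functions. Suppose that $h+\tau q$ had a global minimizer $y_\tau\in\ball_\rho$ for every $\tau>0$. Then $h(y_\tau)+\tau q(y_\tau)\leq\inf h(u+E)$, so a cluster point of $y_\tau$ as $\tau\to\infty$ would lie in $\ball_\rho\cap(u+E)$ and minimize $h$ on $u+E$. This is impossible. Hence some convex combination $\phi_\rho$ of the family has no global minimizer in $\ball_\rho$.

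We build the sampling in stages $\rho=1,2,\dots$. During stage $\rho$, select an index $i$ that maximizes $\innp{\nabla\phi_\rho(x_k),\nabla f_i(x_k)}$, and end the stage as soon as $\norm{x_{k+1}}>\rho$. This choice satisfies \eqref{e:greedy} with $\phi=\phi_\rho$. By Lemma~\ref{l:escape} and $\sum_k\lambda_k=\infty$, every stage ends.
\end{proof}

\subsection{Case \ref{D2}}\label{s:main}

Here the only requirement on the stepsizes is that, for some $m>0$ and $\sigma\geq0$,
\begin{equation}\label{e:S}
(\forall k\in\N)(\forall y\in\argmin f_{B_k})\quad\gamma_k^2\norm{g_k}^2\leq m\gamma_k\innp{g_k,x_k-y}+\sigma.
\end{equation}

\begin{remark}\label{r:S}
Because $\innp{g_k,x_k-y}\geq f_{B_k}(x_k)-\mu_{B_k}\geq0$, condition \eqref{e:S} covers the following rules.
\begin{enumerate}[label=(\roman*)]
\item Condition \eqref{e:BT} implies \eqref{e:S} with the same $m$ and $\sigma=m\gamma\max_B(\mu_B-\underline{\mu}_B)$. If the lower bounds are exact, the cap $\gamma$ is unnecessary.
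\item In the smooth case, $\gamma_k\leq m/L$ implies \eqref{e:S} with $\sigma=0$, by cocoercivity of the gradient \cite[Corollary~18.17]{BC}.
\item AdaSPS \cite{JS} and MomAdaSPS \cite{OL} are nonincreasing and satisfy $\gamma_k\norm{g_k}^2\leq c\,(f_{B_k}(x_k)-\underline{\mu}_{B_k})^{1/2}$ for a constant $c$. Since $c\sqrt\tau\leq m\tau+c^2/(4m)$, they satisfy \eqref{e:S} for every $m>0$ with a suitable $\sigma$.
\end{enumerate}
\end{remark}

We first study a single iteration. Fix $\theta\in(\beta,1)$ and put $\kappa_\theta:=\frac12+\frac{\theta}{1-\theta}$. For a convex function $h$, an \emph{$h$-step} consists of $x,z,s\in X$ and $t\geq0$ such that
\[
\norm{z-x}\leq t\quad\text{and}\quad s\in-\R_+\partial h(x).
\]
It has \emph{size} $\delta:=\norm s+t$, and it leads from the state $\omega:=(z,t)$ to the state $\omega^+:=(z+s,\theta\delta)$. Define
\[
t_0:=\norm{z_0-x_0},\qquad\delta_k:=\norm{s_k}+t_k,\qquad t_{k+1}:=\theta\delta_k,\qquad\omega_k:=(z_k,t_k).
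\]
By \eqref{e:IMA}, $\norm{z_k-x_k}\leq t_k$. Thus iteration $k$ is an $f_{B_k}$-step from $\omega_k$ to $\omega_{k+1}$.

For $F\colon X\times\R_+\to\R$, write $\Delta F:=F(\omega^+)-F(\omega)$. Lipschitz constants refer to the norm $\norm z+|t|$, so that $|\Delta F|\leq2\Lambda\delta$ if $F$ is $\Lambda$-Lipschitz. Finally, set
\[
W_p(z,t):=\frac12\norm{z-p}^2+\frac{t^2}{2\theta},\qquad U_E(z,t):=\frac12\norm{P_{E^\perp}z}^2+\frac{t^2}{2\theta}.
\]

\begin{lemma}\label{l:step}
Let $p$ be $(E,r)$-flat for $h$. Every $h$-step has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\norm{P_{E^\perp}z}+\delta\leq r$, then $\Delta W_p\leq\Delta U_E$.
\item If $0<\rho\leq r$ and $h(x)\geq\max h(\ball_\rho)$, then $\frac12\norm{z+s-p}^2-\frac12\norm{z-p}^2\leq(\delta-\rho)\norm s$.
\item If $\kappa>\kappa_\theta$, then $\Delta W_p\leq\kappa\norm s^2-\innp{s,p-x}-\varepsilon\delta^2$, where $\varepsilon>0$ depends only on $\kappa$ and $\theta$.
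\end{enumerate}
\end{lemma}

\begin{proof}
By the subgradient inequality, $\innp{s,y-x}\geq0$ whenever $h(y)\leq h(x)$. Also,
\begin{equation}\label{e:basic}
\tfrac12\norm{z+s-p}^2-\tfrac12\norm{z-p}^2\leq\tfrac12\norm s^2+t\norm s-\innp{s,p-x}.
\end{equation}

(i): Let $y:=x+P_E(p-z-s/2)$. The vector $y-p=(x-z)+P_{E^\perp}z-\frac12P_Es$ lies in $\ball_r\cap(x+E)$, so $h(y)=h^E(y-p)=h^E(x)\leq h(x)$. Hence
\[
0\leq\innp{s,y-x}=\tfrac12\norm{P_Ez-p}^2-\tfrac12\norm{P_E(z+s)-p}^2=\Delta U_E-\Delta W_p.
\]

(ii): Assume $s\neq0$, and let $y:=p-\rho s/\norm s$. Then $h(y)=h^E(y-p)\leq h(y-p)\leq h(x)$. Hence $\innp{s,p-x}\geq\rho\norm s$, and \eqref{e:basic} applies.

(iii): Convexity of the square gives $\theta^2(t+\norm s)^2\leq\theta t^2+\frac{\theta^2}{1-\theta}\norm s^2$. Together with \eqref{e:basic}, this yields
\[
\Delta W_p\leq\kappa\norm s^2-\innp{s,p-x}-\Big[(\kappa-\kappa_\theta)\norm s^2+\frac{1-\theta}{2\theta}\Big(t-\frac{\theta}{1-\theta}\norm s\Big)^2\Big].
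\]
The bracket is a positive definite quadratic form in $(\norm s,t)$.
\end{proof}

The next result is the core of the paper. Like the arguments of \cite{BL,Mesh}, its proof is an induction on dimension; here the induction constructs a Lyapunov function. Far from $E$, either $h$ is large, so that the step pulls strongly towards $p$, or the centre $p$ can be moved along a recession direction of $h^E$, which enlarges $E$. Lemma~\ref{l:net} makes these alternatives compatible for all functions at once.

\begin{proposition}\label{p:Lyap}
Let $\HH$ be a finite family of functions on $X$ belonging to $\M$, let $\kappa>\kappa_\theta$, and let $\sigma'\geq0$. Call an $h$-step \emph{admissible} if
\[
(\forall y\in\argmin h)\quad\kappa\norm s^2\leq\innp{s,y-x}+\sigma'.
\]
For every subspace $E$, there are $r_E>0$ and a Lipschitz function $\psi_E\colon X\times\R_+\to\R$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
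\item $\psi_E(z,t)=\psi_E(P_{E^\perp}z,t)$ for all $(z,t)$;
\item $t\mapsto t^2/(2\theta)-\psi_E(z,t)$ is nondecreasing for all $z$;
\item $\Delta W_p\leq\Delta\psi_E$ for every $h\in\HH$, every $p$ that is $(E,r_E)$-flat for $h$, and every admissible $h$-step.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Steps of large size.} Choose $r_0>0$ such that every $h\in\HH$ has a minimizer $y_h\in\ball_{r_0}$. If $p$ is $(E,r_0)$-flat for $h$, then $p+y_h\in\argmin h$. For admissible steps, Lemma~\ref{l:step}(iii) therefore gives $\Delta W_p\leq\sigma'+r_0\delta-\varepsilon\delta^2$. For each $\Lambda\geq0$, choose $\ell(\Lambda)>0$ such that this bound is at most $-2\Lambda\delta$ when $\delta\geq\ell(\Lambda)$. Then
\begin{equation}\label{e:long}
\delta\geq\ell(\Lambda)\quad\Rightarrow\quad\Delta W_p\leq\Delta F\ \text{ for every $\Lambda$-Lipschitz function $F$.}
\end{equation}

\emph{Construction.} We use downward induction on $\dim E$. Write $Q:=P_{E^\perp}$. If $E=X$, put $\V:=\varnothing$ and $\Psi:=0$. Otherwise, let $\V\subseteq E^\perp$ be given by Lemma~\ref{l:net} for the cones $K_h:=E^\perp\cap\rec h^E$, $h\in\HH$. For $v\in\V$, the induction hypothesis for $E_v:=E+\R v$ provides a radius $r_v$ and a function $\psi_v$. Let $\Lambda_0$ be a common Lipschitz constant of the $\psi_v$. By Lemma~\ref{l:stab}, there is $T>2\Lambda_0$ such that
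\begin{equation}\label{e:T}
(\forall h\in\HH)(\forall v\in\V\cap K_h)(\forall u\in\ball_{r_v})\quad h^E(u+Tv)=h^{E_v}(u).
\end{equation}
Put
\[
\Psi_v(z,t):=T\innp{v,z}+\psi_v(z,t)\quad\text{and}\quad\Psi:=\max_{v\in\V}\Psi_v.
\]
In both cases $\Psi$ satisfies (a) and (b), and it has a Lipschitz constant $\Lambda$. Set $\ell:=\ell(\Lambda)$ and $\rho:=\ell+\ell/\theta+2\Lambda$.

We claim that there is $R>0$ such that, for all $h\in\HH$ and $v\in\V\setminus K_h$,
\begin{equation}\label{e:far}
\big[\,\norm{Qz}\geq R,\ \ \norm{z-x}\leq t\leq\ell,\ \ \Psi(z,t)=\Psi_v(z,t)\,\big]\quad\Rightarrow\quad h(x)\geq\max h(\ball_\rho).
\end{equation}
This is vacuous if $E=X$. If it were false, some fixed $h$ and $v$ would admit counterexamples $(x^j,z^j,t^j)$ with $\norm{Qz^j}\to\infty$ and $Qz^j/\norm{Qz^j}\to d$. Then $Qx^j/\norm{Qx^j}\to d$, and $h^E(Qx^j)\leq h(x^j)$ is bounded above. So $d\in K_h$ by Fact~\ref{f:rec}. For $w\in\V$, divide the inequality $\Psi_w(z^j,t^j)\leq\Psi_v(z^j,t^j)$ by $\norm{Qz^j}$ and use (a) for $\psi_v$ and $\psi_w$. In the limit, $T\innp{w-v,d}\leq2\Lambda_0<T$. This contradicts Lemma~\ref{l:net} and proves the claim.

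Choose $c$ so large that $U_E-c<\Psi$ wherever $\norm{Qz}+t\leq R+2\ell$, and define
\[
\psi_E:=\min\{\Psi,\,U_E-c\}.
\]
Properties (a) and (b) hold for both entries, hence for $\psi_E$. Since $U_E$ grows quadratically in $\norm{Qz}+t$, there is $R'$ such that $U_E-c>\Psi$ wherever $\norm{Qz}+t\geq R'$. Consequently $\psi_E$ has a Lipschitz constant $\Lambda'$. Put $\ell':=\ell(\Lambda')$, and take $r_E$ with
\[
r_E\geq\max\{r_0,\rho,R'+2\ell'\}\quad\text{and}\quad(\forall v\in\V)\quad r_E\geq r_v+T\norm v.
\]

\emph{Verification of} (c). Suppose first that $\psi_E(\omega^+)=U_E(\omega^+)-c$. Then $\norm{Q(z+s)}<R'$ and $\Delta U_E\leq\Delta\psi_E$. If $\delta\geq\ell'$, apply \eqref{e:long} to $\psi_E$. Otherwise $\norm{Qz}+\delta\leq R'+2\ell'\leq r_E$, and Lemma~\ref{l:step}(i) gives (c).

Suppose next that $\psi_E(\omega^+)=\Psi(\omega^+)$. Then $\Delta\Psi\leq\Delta\psi_E$, so it suffices to show $\Delta W_p\leq\Delta\Psi$. By \eqref{e:long}, we may assume $\delta<\ell$. The choice of $c$ gives $\norm{Q(z+s)}+\theta\delta>R+2\ell$, whence $\norm{Qz}>R$. In particular $E\neq X$, and we may pick $v\in\V$ with $\Psi(\omega)=\Psi_v(\omega)$.

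If $v\in K_h$, then $p+Tv$ is $(E_v,r_v)$-flat for $h$, by \eqref{e:T} and the choice of $r_E$. The induction hypothesis yields
\[
\Delta W_p=\Delta W_{p+Tv}+T\innp{v,s}\leq\Delta\psi_v+T\innp{v,s}=\Delta\Psi_v\leq\Delta\Psi.
\]

If $v\notin K_h$, then Lemma~\ref{l:step}(ii) applies because of \eqref{e:far}. Using (b) for $\Psi$ and $\theta\delta\leq t+\norm s$, we obtain
\begin{align*}
\Delta(W_p-\Psi)&\leq(W_p-\Psi)(z+s,t+\norm s)-(W_p-\Psi)(z,t)\\
&\leq(\ell-\rho)\norm s+\frac{\ell}{\theta}\norm s+2\Lambda\norm s=0.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[main result]\label{t:main}
Suppose that \ref{D2} holds. Let $\beta\in[0,1)$, $0<m<m_\beta$, and $\sigma\geq0$. There is a constant $\Gamma$, depending only on $\beta$, $m$, $\sigma$, and the batch functions, such that every sequence generated by \eqref{SHB} and satisfying \eqref{e:S} obeys
\[
\sup_{k\in\N}\norm{x_k}\leq\norm{x_0}+\Gamma\big(1+\beta\norm{x_0-x_{-1}}\big),
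\]
regardless of the sampling.
\end{theorem}

\begin{proof}
The inequality $m<m_\beta$ says that $\kappa:=(1-\beta)/m>\frac12+\frac{\beta}{1-\beta}$. Hence we can choose $\theta\in(\beta,1)$ with $\kappa>\kappa_\theta$. By \eqref{e:S}, every iteration is admissible with $\sigma':=\sigma/(m(1-\beta))$. Apply Proposition~\ref{p:Lyap} to the batch functions, with $E=\{0\}$ and $p=0$. We obtain a $\Lambda$-Lipschitz function $\psi$ such that $(W_0-\psi)(\omega_k)$ is nonincreasing in $k$.

Put $n_k:=\sqrt{2W_0(\omega_k)}$. Since $\norm{z_k}+t_k\leq2n_k$, we have
\[
\tfrac12(n_k^2-n_0^2)\leq\psi(\omega_k)-\psi(\omega_0)\leq2\Lambda(n_k+n_0).
\]
Therefore
\[
\norm{z_k}\leq n_k\leq n_0+4\Lambda\leq\norm{x_0}+(1+\theta^{-1/2})t_0+4\Lambda,
\]
where $t_0=\frac{\beta}{1-\beta}\norm{x_0-x_{-1}}$. Finally, by \eqref{e:IMA}, $x_k$ is a convex combination of $x_0,z_1,\dots,z_k$.
\end{proof}

By Remarks~\ref{r:cases} and~\ref{r:S}(i), Fact~\ref{f:BT} is a special case.

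\begin{corollary}\label{c:Dec}
Suppose that \ref{D2} holds, and run \eqref{SHB} with \eqref{DecSPS}, where $\lim_k\lambda_k<m_\beta$. Then $(x_k)_{k\in\N}$ is bounded by a constant independent of the sampling.
\end{corollary}

\begin{proof}
Choose $k_0$ with $\lambda_{k_0}<m_\beta$. For $k\geq k_0$, the inequalities \eqref{e:BT} hold with $m=\lambda_{k_0}$ and $\gamma=\gamma_{-1}$. The pair $(x_{k_0-1},x_{k_0})$ takes finitely many values. Apply Theorem~\ref{t:main} from index $k_0$ on.
\end{proof}

MomDecSPS is the choice $\lambda_k=(1-\beta)/(c\sqrt{k+1})$. Together with Remark~\ref{r:S}(iii), this verifies the boundedness hypotheses in \cite{OLL,JS,OL} under \ref{D2}, for every $\beta\in[0,1)$.

\begin{corollary}\label{c:smooth}
In the smooth case, suppose that \ref{D2} holds and that $\sup_k\gamma_k<m_\beta/L$. Then $(x_k)_{k\in\N}$ is bounded. In particular, let each of the nonempty convex sets $C_1,\dots,C_N$ be compact or defined by finitely many convex quadratic (possibly affine) inequalities. If $0\leq\gamma_k\leq m<m_\beta$, then every sequence with
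\[
x_{k+1}=x_k+\gamma_k(P_{C_{i_k}}x_k-x_k)+\beta(x_k-x_{k-1})
\]
is bounded.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{t:main} with Remark~\ref{r:S}(ii). For the second part, take $b=1$, $f_i=\frac12d_{C_i}^2$, and $L=1$, and use Proposition~\ref{p:ex}(i) and~(iv).
\end{proof}

For $\beta=0$, this doubles the stepsize range $1/L$ of \cite[Corollary~3.9]{BT} and extends Fact~\ref{f:Mesh} to sets such as solid paraboloids.

\begin{remark}
Let $h$ be convex and bounded below, with Lipschitz gradient, and consider \eqref{DecSPS} with $b=1$, $\lambda_k\to0$, and $\sum_k\lambda_k=\infty$. By Theorem~\ref{t:neg} and Corollary~\ref{c:Dec}, $h\in\M$ \emph{if and only if} every finite family formed by $h$ and least squares terms has bounded iterates for every sampling. This is the sense in which $\M$ is the largest class. A particular family violating \ref{D2} may still have bounded iterates, for instance when its members share a minimizer.
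\end{remark}

The constant $m_\beta$ also arises from the circle criterion bound of Ugrinovskii, Petersen, and Shames \cite{UPS} for the deterministic heavy ball method, as their lower sector bound tends to $0$. We now show that it cannot be increased in our setting. The rotating trajectory below is reminiscent of the cycles in \cite{GTD}.

\begin{proposition}\label{p:sharp}
Let $\beta\in[0,1)$ and $m>m_\beta$. There are finitely many least squares terms on $\R^2$, a constant stepsize $\gamma\in(0,m)$, and a sampling with $b=1$ such that $\norm{x_k}\to\infty$ for some $x_{-1}=x_0$. Thus Theorem~\ref{t:main} fails for this $m$, even with $\sigma=0$.
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $\zeta:=\varrho e^{2\pi\mathrm i/n}$ with $\varrho>1$ and $n\geq2$, and put $w:=1+\beta-\zeta-\beta/\zeta=(1-\zeta)(\zeta-\beta)/\zeta$. Then
\[
\frac1w=\frac1{1-\beta}\Big(\frac1{1-\zeta}+\frac{\beta}{\zeta-\beta}\Big).
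\]
On the unit circle, away from $1$, the real part of $1/(1-\zeta)$ equals $\frac12$. Letting first $\varrho\downarrow1$ and then $n\to\infty$, we find $\operatorname{Re}(1/w)\to1/m_\beta$. Fix $n$ and $\varrho>1$ such that $\gamma:=1/\operatorname{Re}(1/w)\in(0,m)$.

The unit vectors $a_k:=w\zeta^k/|w\zeta^k|$ are $n$-periodic in $k$, and
\[
\gamma\innp{a_k,\zeta^k}a_k=w\zeta^k=\zeta^k+\beta(\zeta^k-\zeta^{k-1})-\zeta^{k+1}.
\]
Start at $x_{-1}=x_0=1$. At $k=0$, use a least squares term whose gradient at $1$ is $(1-\zeta)/\gamma$. At $k\geq1$, use $\frac12\innp{a_k,\cdot}^2$. Then $x_k=\zeta^k$ for all $k\in\N$. Condition \eqref{e:S} holds by Remark~\ref{r:S}(ii).
\end{proof}

\subsection{Case \ref{D3}}\label{s:as}

We now let the batches be independent and uniformly distributed. The scale $1/\ln k$ is familiar from the ODE method of stochastic approximation \cite{Ben}, where boundedness is typically a hypothesis. Here it is the conclusion, although $\argmin f$ may be unbounded and $\gamma_k$ may depend on $B_k$.

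\begin{theorem}\label{t:as}
In the smooth case, suppose that \ref{D3} and \eqref{e:R} hold, and let $\beta\in[0,1)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sup_k\lambda_k\ln(k+2)<\infty$, then $(x_k)_{k\in\N}$ is almost surely bounded.
\item If $\sup_k\lambda_k\ln(k+2)=\infty$, $(\lambda_k)_{k\in\N}$ is nonincreasing, and \ref{C1} holds, then $(x_k)_{k\in\N}$ is almost surely unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu:=\binom Nb$.

(i): \emph{A drift estimate.} Take $E$ from Lemma~\ref{l:flat} and write $Q:=P_{E^\perp}$. Fix $\theta\in(\beta,1)$ and $\kappa>\kappa_\theta$, and keep the notation of Section~\ref{s:main}. Let $p$ be $(E,r)$-flat for all batch functions. The radius $r$ will be chosen later; none of the constants below depends on $r$ or $p$.

Put $F_k:=f_{B_k}(x_k)-\mu_{B_k}$ and $D:=\max_B(f_B(0)-\mu_B)$. Since $f_B(p)=f_B^E(0)\leq f_B(0)$, convexity gives, as in \cite[Proposition~3.7]{BT},
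\[
\innp{s_k,p-x_k}\geq\frac{\gamma_k}{1-\beta}(F_k-D).
\]
By \eqref{e:R} and \eqref{e:self}, there is a deterministic $k_0$ such that $\lambda_k\leq1$ and $\kappa\norm{s_k}^2\leq\frac{\gamma_k}{2(1-\beta)}F_k$ for $k\geq k_0$. With $A:=1+\overline\alpha D/(1-\beta)$, Lemma~\ref{l:step}(iii) yields
\begin{equation}\label{e:drift}
(\forall k\geq k_0)\quad W_p(\omega_{k+1})-W_p(\omega_k)\leq\lambda_k\big(A-\tfrac12\underline\alpha F_k\big)-\varepsilon\delta_k^2\leq A-\varepsilon\delta_k^2.
\end{equation}

Let $\hat B_k$ be the first batch, in some fixed order, that maximizes $f_B(x_k)-\mu_B$. Put $\xi_k:=-\nu A$ if $B_k=\hat B_k$, and $\xi_k:=A$ otherwise. Because $\hat B_k$ is determined by $B_0,\dots,B_{k-1}$, the $\xi_k$ are independent and identically distributed, with mean $-A/\nu<0$.

If $B_k=\hat B_k$, then averaging over the batches shows that $F_k\geq f(x_k)-\min f\geq f^E(Qx_k)-\min f$. Moreover, $\norm{Qz_k}\leq\norm{Qx_k}+t_k$ and $\varepsilon\delta_k^2\geq\lambda_k\varepsilon t_k^2$ for $k\geq k_0$. As $f^E$ is coercive on $E^\perp$, \eqref{e:drift} provides a constant $c$ such that, for $k\geq k_0$ and either value of $\xi_k$,
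\begin{equation}\label{e:outer}
U_E(\omega_k)>c\quad\Rightarrow\quad W_p(\omega_{k+1})-W_p(\omega_k)\leq\lambda_k\xi_k.
\end{equation}

\emph{A bound on the noise.} We claim that
\[
Z:=\sup_{0\leq j\leq l}\ \sum_{k=j}^{l-1}\lambda_k\xi_k
\]
is almost surely finite. Let $\lambda_k\leq\Lambda/\ln(k+2)$ for all $k$. Since $\xi_0$ is bounded with negative mean, there is $\tau>0$ such that $\mathbb E[e^{\tau'\xi_0}]\leq1$ for all $\tau'\in[0,\tau]$. For fixed $j$ and $\tau_j:=\tau\ln(j+2)/\Lambda$, the process $\exp(\tau_j\sum_{k=j}^{l-1}\lambda_k\xi_k)$, $l\geq j$, is thus a nonnegative supermartingale starting at $1$. Ville's maximal inequality and a union bound give
\[
\mathbb P(Z>y)\leq\sum_{j\geq0}(j+2)^{-\tau y/\Lambda}\to0\quad\text{as }y\to\infty.
\]

\emph{A pathwise argument.} Fix a sampling with $Z<\infty$, and enlarge $c$ so that $U_E(\omega_{k_0})\leq c$. Now choose $r$ so large that
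\begin{equation}\label{e:r}
y,\delta\geq0\ \text{ and }\ y+2\delta>r\quad\Rightarrow\quad\tfrac12y^2+\varepsilon\delta^2\geq c+2A+Z,
\end{equation}
and fix a corresponding point $p$. Call an index $j\geq k_0$ \emph{central} if $U_E(\omega_j)\leq c$. If $j$ is central, $k\geq j$, and no index strictly between them is central, then \eqref{e:drift} and \eqref{e:outer} give
\begin{equation}\label{e:exc}
W_p(\omega_k)\leq W_p(\omega_j)+A+Z.
\end{equation}

Put $H_k:=(W_p-U_E)(\omega_k)$. We show that $H_l\leq H_j$ for consecutive central indices $j<l$. By Lemma~\ref{l:step}(i), $H_{k+1}\leq H_k$ whenever $\norm{Qz_k}+\delta_k\leq r$. If the latter holds for all $k\in[j,l)$, we are done. Otherwise let $k$ be the last index in $[j,l)$ at which it fails. Then $\norm{Qz_{k+1}}+2\delta_k>r$, so \eqref{e:drift}, \eqref{e:r}, and \eqref{e:exc} yield
\[
H_l\leq H_{k+1}\leq W_p(\omega_k)+A-\varepsilon\delta_k^2-\tfrac12\norm{Qz_{k+1}}^2\leq W_p(\omega_j)-c\leq H_j.
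\]
Hence $W_p(\omega_j)\leq H_{k_0}+c$ for all central $j$. By \eqref{e:exc}, $W_p(\omega_k)\leq H_{k_0}+c+A+Z$ for all $k\geq k_0$. So $(z_k)$ is bounded, and by \eqref{e:IMA} so is $(x_k)$.

(ii): Let $f_{\hat B}$ have no minimizer. Since $f$ has one, $\nu\geq2$. For large $n$, put $l_n:=\lfloor\ln n/(2\ln\nu)\rfloor$ and consider $\lfloor n/l_n\rfloor$ disjoint intervals of $l_n$ indices in $\{0,\dots,n-1\}$. On each of them, independently, all batches equal $\hat B$ with probability $\nu^{-l_n}\geq n^{-1/2}$. The probability that this happens on none of them is at most $\exp(-\lfloor n/l_n\rfloor n^{-1/2})$, which is summable in $n$.

By the Borel--Cantelli lemma, almost surely, for every large $n$ there is an interval $J$ on which $B_k=\hat B$ and $\sum_{k\in J}\lambda_k\geq l_n\lambda_n$. These intervals satisfy \eqref{e:greedy} with $\phi=f_{\hat B}$, and $\sup_nl_n\lambda_n=\infty$. By Lemma~\ref{l:escape}, the iterates are unbounded.
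\end{proof}

\begin{corollary}\label{c:class}
In the smooth case, suppose that the $f_i$ are all real-analytic, or all of the form in Proposition~\ref{p:ex}\textup{(iii)}, and that $f$ has a minimizer. Let $\beta\in[0,1)$, and use \eqref{DecSPS} with $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In cases \ref{C2} and \ref{C3}, the iterates are bounded uniformly over all samplings.
\item In case \ref{C1}, some sampling gives unbounded iterates. The probability that the iterates are bounded is $1$ if $\lambda_k=O(1/\ln k)$, and it is $0$ otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{p:ex}, \ref{D3} holds, and \ref{D2} holds unless \ref{C1} does. Thus (i) follows from Corollary~\ref{c:Dec}. For (ii), recall Remark~\ref{r:Dec}. Repeating forever a batch without a minimizer gives unbounded iterates by Lemma~\ref{l:escape} (compare \cite[Theorem~3.4]{BT} for $\beta=0$). The rest is Theorem~\ref{t:as}.
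\end{proof}

For example, with the usual choice $\lambda_k=1/\sqrt{k+1}$, the iterates for unregularized logistic regression are almost surely bounded whenever the problem has a solution.

Some questions remain. The constant $\Gamma$ comes from compactness arguments and is not explicit. We have not treated the endpoint $m=m_\beta$, nor almost sure boundedness for objectives outside $\M$.

\end{document}
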